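# A comparison of the inexact Rayleigh quotient iteration and simplified Jacobi-Davidson method with MINRES for the smallest Hermitian eigenpair

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact Rayleigh quotient iteration (RQI) solves a nearly singular system at each step, while the simplified Jacobi-Davidson (JD) method solves a better conditioned correction equation. We ask which of them gets the better eigenpair from the same amount of unpreconditioned MINRES work. Assume exact arithmetic, a simple smallest eigenvalue, and a Rayleigh quotient below the midpoint of the two smallest eigenvalues. We prove that, from the same vector and at the same cost, the suitably scaled RQI iterate is always at least as close to the exact update as the JD iterate. While its inner residual norm is at least $\sqrt{2/3}$, it also has an eigenvalue error and an eigenvector error no larger than those of JD. This constant is best possible, and the gain can be arbitrarily large. Under the same assumptions, the inexact RQI with at least two MINRES steps per outer iteration cannot misconverge, whatever the stopping rule. With any fixed inner tolerance, its total cost obeys a bound with the same leading term as the Lanczos bound for small gaps.

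**Keywords:** eigenvalue, eigenvector, Hermitian matrix, inexact RQI, simplified JD, MINRES, stagnation, misconvergence

**MSC(2000):** 65F15, 65F10

## 1 Introduction

Suppose that we want the smallest eigenvalue $\lambda$ of a large Hermitian matrix $A$ and its eigenvector $x$. Let $u$ be a unit approximation to $x$, with Rayleigh quotient $\theta$ and residual $r=(A-\theta I)u$. The RQI [2] replaces $u$ by the direction of the solution of
$$(A-\theta I)w=u. \tag{1.1}$$
The simplified JD method [3] replaces it by the direction of $u+t$, where
$$(I-uu^*)(A-\theta I)(I-uu^*)t=-r,\qquad t\perp u. \tag{1.2}$$
With exact solves the two methods coincide.

Jia and Wang [1] studied their inexact versions and made two observations that favor JD. First, a prescribed inner residual of norm below one can make the inexact RQI misconverge, even when the initial Rayleigh quotient is below the midpoint of the two smallest eigenvalues. They introduced a uniform positiveness condition to exclude this. Second, (1.2) is much better conditioned than (1.1), so they expected Krylov solvers to converge much faster on it. Their JD experiments use MINRES. This suggests a question: *if the same MINRES work is spent on (1.1) and on (1.2), which produces the better eigenpair?*

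For Galerkin solvers there is nothing to choose. Simoncini and Eldén [4] proved that $m+1$ steps on (1.1) and $m$ steps on (1.2) give the same direction, and Freitag and Spence [5] extended this to preconditioned non-Hermitian problems. With MINRES the directions differ, and the two methods have been analyzed separately. The JD method is treated in [6–8]. For the RQI, it was observed in [4] that the eigenvector can improve while MINRES stagnates, and Xue and Elman [9] explained the stagnation through harmonic Ritz values. Jia [10] proved local cubic, quadratic and linear convergence, also for interior eigenvalues. His results assume a uniform bound on an angle involving the inner residuals and $x$, and even the linear one restricts the inner tolerance. We know of no result that orders the two MINRES iterates.

We answer the question for one outer step with unpreconditioned MINRES, when $\theta$ is below the midpoint. Both iterates are weighted means of the conjugate gradient (CG) iterates for (1.2), and the RQI puts more weight on the later ones. It is therefore at least as close to the exact update. Our main result, Theorem 3.2, is that it is also at least as accurate in both the eigenvalue and the eigenvector whenever its inner residual norm is at least $\sqrt{2/3}$. So the RQI is never behind during the phase in which MINRES seems to make no progress on (1.1).

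The comparison also settles the misconvergence issue for this solver. From any start below the midpoint, the inexact RQI converges to $(\lambda,x)$ if each solve takes at least two MINRES steps. No tolerance, positiveness condition or angle assumption is needed.

Section 2 describes the methods and derives their common representation. Section 3 compares them, and Section 4 treats convergence and total cost. Arithmetic is exact throughout, and the examples are worked analytically.

We use the following notation. The eigenvalues of $A\in\mathbb C^{n\times n}$ are $\lambda=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\|x\|=1$. The norm $\|\cdot\|$ is the 2-norm, $\|t\|_M^2=t^*Mt$, $\rho(w)=w^*Aw/w^*w$ and $y_+=\max\{y,0\}$. The Krylov subspace spanned by $u,\dots,A^{m-1}u$ is $\mathcal K_m(A,u)$. Angles between vectors are acute.

## 2 The two methods with MINRES

### 2.1 The methods

MINRES always starts from zero. One step on (1.1) returns zero because $u^*r=0$, so at least two steps are required.

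**Algorithm 1: The inexact RQI with MINRES**

- Choose a unit vector $u_1$.
- For $k=1,2,\dots$, put $u=u_k$ and $\theta=\theta_k=\rho(u_k)$, and stop if $r=0$. Apply $m_k+1\ge2$ steps of MINRES to (1.1) to get $w$. Set $u_{k+1}=w/\|w\|$.

**Algorithm 2: The simplified JD method with MINRES**

- Choose a unit vector $u_1$.
- For $k=1,2,\dots$, put $u=u_k$ and $\theta=\theta_k=\rho(u_k)$, and stop if $r=0$. Apply $m_k\ge1$ steps of MINRES to (1.2) to get $t$. Set $u_{k+1}=(u+t)/\|u+t\|$.

An outer step of either algorithm costs $m_k+1$ products with $A$, including $Au$. We drop the subscript $k$ and assume, unless stated otherwise, that
$$\lambda<\theta<\tfrac12(\lambda+\lambda_2). \tag{2.1}$$
Put $B=A-\theta I$, and let $M$ be the restriction of $(I-uu^*)B$ to $u^\perp$. Every unit $t\perp u$ satisfies $\rho(u)+\rho(t)\ge\lambda+\lambda_2$. Hence, as in [6],
$$\alpha I\le M\le(\lambda_n-\theta)I,\qquad \alpha=\lambda+\lambda_2-2\theta>0. \tag{2.2}$$
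For $t\perp u$ we have
$$B(u+t)=(r^*t)u+r+Mt. \tag{2.3}$$
Let $t_E=-M^{-1}r$ be the exact correction and $\Gamma=\|t_E\|_M^2$. Then
$$B(u+t_E)=-\Gamma u,\qquad (u+t)^*B(u+t)=\|t-t_E\|_M^2-\Gamma. \tag{2.4}$$

### 2.2 A common representation

Let $0=s_0,s_1,\dots,s_\ell=t_E$ be the CG iterates [11] for $Mt=-r$, where $\ell$ is the step at which CG terminates. Put
$$g_j=-r-Ms_j,\qquad \gamma_j=\|s_j\|_M^2,\qquad \pi_j=\|g_j\|^{-2}\quad(\text{the last for } j<\ell).$$
The vectors $g_0,\dots,g_{j-1}$ are an orthogonal basis of $\mathcal K_j(M,r)$, which contains $s_j$ and is orthogonal to $g_j$. It follows that $0=\gamma_0<\gamma_1<\dots<\gamma_\ell=\Gamma$ and
$$-r^*s_j=\gamma_j,\qquad s_i^*Ms_j=\min\{\gamma_i,\gamma_j\},\qquad B(u+s_j)=-\gamma_ju-g_j. \tag{2.5}$$
The last identity is the Galerkin equivalence of [4]. The first two give $g_i^*s_j=(\gamma_j-\gamma_i)_+$, so
$$s_j=\sum_{i<\ell}\pi_i(\gamma_j-\gamma_i)_+\,g_i. \tag{2.6}$$
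They also show that a convex combination $t=\sum\omega_js_j$ satisfies
$$-(u+t)^*B(u+t)=\sum_{i,j}\omega_i\omega_j\max\{\gamma_i,\gamma_j\}. \tag{2.7}$$

Let $t_J$ be the correction computed by Algorithm 2. Let $w$ be the vector computed by Algorithm 1, and put $\xi=\|u-Bw\|$.

**Theorem 2.1.** *Assume (2.1). For $1\le m<\ell$, put $S_p=\sum_{j=0}^m\pi_j\gamma_j^p$ for $p=0,1,2$. Then*
$$t_J=\frac1{S_0}\sum_{j=0}^m\pi_js_j,\qquad \|r+Mt_J\|^2=\frac1{S_0}, \tag{2.8}$$
*and $w$ is a nonzero multiple of $u+t_R$, where*
$$t_R=\frac1{S_1}\sum_{j=0}^m\pi_j\gamma_js_j,\qquad \xi^2=\frac1{1+S_2}. \tag{2.9}$$
*For $m\ge\ell$ both solves are exact, so $t_J=t_R=t_E$ and $\xi=0$.*

*Proof.* Every $t\in\mathcal K_m(M,r)$ can be written as $\sum c_js_j$ with $\sum c_j=1$. Its squared residual norm is $\sum|c_j|^2/\pi_j$, which is least for $c_j=\pi_j/S_0$.

By (2.3), $\mathcal K_{m+1}(A,u)=\operatorname{span}\{u\}\oplus\mathcal K_m(M,r)$. This space has the basis $u+s_0,\dots,u+s_m$. For $w=\sum c_j(u+s_j)$, (2.5) gives
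$$\|u-Bw\|^2=\Big|1+\sum c_j\gamma_j\Big|^2+\sum|c_j|^2/\pi_j .$$
The minimum is $1/(1+S_2)$, attained at $c_j=-\pi_j\gamma_j/(1+S_2)$. The case $m\ge\ell$ follows from (2.4). ∎

Formula (2.8) is the known description of MINRES as smoothed CG [12]. The RQI differs from it only by the increasing factors $\gamma_j$ in the weights.

## 3 Comparison at equal cost

### 3.1 The comparison theorems

For the subscripts $R,J,E$ we write $w_R=u+t_R$, $\theta_R=\rho(w_R)$, $\phi_R=\angle(w_R,x)$, and so on.

**Theorem 3.1.** *Assume (2.1) and let $1\le m<\ell$. In both the 2-norm and the $M$-norm,*
$$\|s_m-t_E\|\le\|t_R-t_E\|\le\|t_J-t_E\|\le\|t_E\|. \tag{3.1}$$
*Moreover,*
$$\theta_R-\lambda\le(\theta_J-\lambda)+\|w_E\|^2(\theta_E-\lambda). \tag{3.2}$$
*The residuals with respect to the old shift are in the opposite order: $\|Bw_J\|\le\|Bw_R\|$.*

*Proof.* Put $\Delta_j=s_j-s_{j-1}$. By (2.5) and (2.6), $\Delta_i^*M\Delta_j\ge0$ and $\Delta_i^*\Delta_j\ge0$ for all $i,j$. For $j\le m$, the coefficients of $\Delta_j$ in $t_J$ and $t_R$ satisfy
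$$0\le\frac1{S_0}\sum_{i=j}^m\pi_i\le\frac1{S_1}\sum_{i=j}^m\pi_i\gamma_i\le1, \tag{3.3}$$
because $\gamma_i$ increases. Thus, along the list $0,t_J,t_R,s_m,t_E$, each difference of neighbors is a nonnegative combination of the $\Delta_j$. This proves (3.1), and also $\|w_J\|\le\|w_R\|$.

Let $Q(w)=w^*(A-\lambda I)w\ge0$. Expansion gives
$$Q(w_J)+Q(w_E)-Q(w_R)=Q(w_J+w_E-w_R)+2(t_R-t_J)^*\big(M+(\theta-\lambda)I\big)(t_E-t_R).$$
Both terms on the right are nonnegative. Dividing by $\|w_R\|^2\ge\|w_J\|^2\ge1$ yields (3.2).

Finally, (2.5) gives
$$\|Bw_J\|^2=\frac{S_1^2}{S_0^2}+\frac1{S_0},\qquad \|Bw_R\|^2=\frac{S_2^2}{S_1^2}+\frac{S_2}{S_1^2}.$$
Since $S_1^2\le S_0S_2$, the first quantity is at most the second. ∎

For fixed $A$, the last term of (3.2) is $O((\theta-\lambda)^3)$. So any lead of JD in the eigenvalue is at most of the order of the error of an exact step.

That term cannot always be dropped, because the exact step overshoots $x$, and a shorter correction may then be better. The next theorem gives the sharp range of $\xi$ in which this cannot happen.

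**Theorem 3.2.** *Assume (2.1) and let $m\ge1$. If $\xi^2\ge2/3$, then*
$$\theta_R\le\theta_J\qquad\text{and}\qquad\phi_R\le\phi_J .$$
*Neither inequality holds in general if $2/3$ is replaced by a smaller number.*

*Proof.* The last assertion is shown by Example 1 below. The hypothesis means that $m<\ell$ and $S_2\le1/2$. Multiplying $A$ by a positive number leaves $t_J$, $t_R$ and $\xi$ unchanged, so we may assume $S_1=S_0$.

Let $X$ and $X'$ be independent random variables, each equal to $\gamma_j$ with probability $\pi_j/S_0$ for $0\le j\le m$. Then $\mathsf EX=1$. Put $\mu=\mathsf EX^2$ and $v=\mu-1>0$. The hypothesis becomes $S_0\le1/(2\mu)$. For $y\ge0$ define
$$F(y)=\mathsf P(X\le y),\qquad L(y)=\mathsf E[X;\,X\le y],$$
$$\tau_J(y)=\mathsf E(X-y)_+,\qquad \tau_R(y)=\mathsf E[X(X-y)_+].$$
Here $F$ and $L$ are the distribution functions of the weights in (2.8) and (2.9), and $0\le L\le F$ by (3.3). By (2.6),
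$$t_J=\sum_{i\le m}\pi_i\tau_J(\gamma_i)g_i,\qquad \|t_J\|^2=S_0T_J,\qquad T_J=\mathsf E\,\tau_J(X)^2,$$
and likewise for $R$.

We use Chebyshev's inequality in the form that two nondecreasing functions have nonnegative covariance. Applied to $X$ and $(X-y)_+/X$ under the law $L$, it gives the first relation in
$$\tau_R\ge\mu\,\tau_J,\qquad T_R\le\mu v,\qquad \|t_R\|^2\le v/2. \tag{3.4}$$
The second follows from the Cauchy–Schwarz bound $\tau_R(y)^2\le\mu\,\mathsf E(X-y)_+^2$ and from $\mathsf E(X-X')_+^2=v$. The third follows from the second and $S_0\le1/(2\mu)$.

*Step 1: the Rayleigh quotients.* All integrals are over $(0,\infty)$. By (2.7),
$$\theta-\theta_J=\frac{N_J}{1+S_0T_J},\qquad \theta-\theta_R=\frac{N_R}{1+S_0T_R},$$
where $N_J=\int(1-F^2)\,dy$ and $N_R=\int(1-L^2)\,dy$. We must show
$$N_R(1+S_0T_J)\ge N_J(1+S_0T_R).$$
With the other quantities held fixed, this inequality is affine in $S_0$, and it holds at $S_0=0$. It is therefore enough to check it at $S_0=1/(2\mu)$. Since $N_R\ge\int(1-L)\,dy=\mu$ and $T_R\le\mu v$, it suffices to prove
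$$2(N_R-N_J)+T_J\ge vN_J. \tag{3.5}$$

Put $h(y)=\mathsf E(y-X)_+$, so that $h(0)=0$, $h'=F$ and $\tau_J(y)=h(y)-(y-1)$. Since $F(y)-L(y)=\mathsf E[X-1;\,X>y]$, we have $\mathsf E[(X-1)h(X)]=\int F(F-L)\,dy$. Therefore
$$T_J=\mathsf Eh(X)^2-2\int F(F-L)\,dy+v.$$
Also
$$N_R-N_J=\int(F+L)(F-L)\,dy\ge\int F(F-L)\,dy.$$
So the left side of (3.5) is at least $\mathsf Eh(X)^2+v$.

The measure $d\nu=(1-F)\,dy$ has total mass $\mathsf EX=1$, and
$$\mathsf Eh(X)^2=2\int hF\,d\nu,\qquad v=\mathsf E(X-X')_+^2=2\int h\,d\nu,\qquad N_J=1+\int F\,d\nu .$$
Both $h$ and $F$ are nondecreasing. Chebyshev's inequality gives $\mathsf Eh(X)^2\ge v(N_J-1)$, which proves (3.5).

*Step 2: a lower bound for $d=\theta-\lambda$.* Put $c=\|w_R\|/\|w_J\|\ge1$. We claim that
$$d\ge1+\frac v{1+c},\qquad\text{equivalently}\qquad c(d-1)\ge\mu-d. \tag{3.6}$$
This is clear if $d\ge\mu$, so let $d<\mu$.

By (2.5), $r^*t_R=-\mu$ and $\|t_R\|_M^2\le\mu$. The Cauchy–Schwarz inequality for the semidefinite matrix $B+dI$, applied to $u$ and $t_R$, gives $\mu^2\le d(\mu+d\|t_R\|^2)$. Hence
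$$Y:=\frac{\mu(\mu-d)}{d^2}\le\|t_R\|^2\le\frac v2 .$$
In particular $d>1$, since $d\le1$ would give $Y\ge\mu v$.

By (3.4), $\|t_J\|\le\|t_R\|/\mu$, and so $c^2\ge(1+Y)/(1+Y/\mu^2)$. Direct expansion gives
$$(d-1)^2(1+Y)-(\mu-d)^2\Big(1+\frac Y{\mu^2}\Big)=\frac{dv}{\mu}\,(v-2Y)\ge0 .$$
This proves (3.6).

*Step 3: the angles.* As $\theta<\lambda_2$, we may choose the phase of $x$ so that $x^*u>0$. Put $\zeta_j=x^*g_j/x^*u$.

For $j<\ell$, the vector $g_j$ lies in $\mathcal K_{j+2}(A,u)$ and is orthogonal to $\mathcal K_{j+1}(A,u)$. The CG residual polynomial has value one at zero and positive roots. Hence $g_j$ is a positive multiple of $\prod_i(\vartheta_iI-A)u$, where the $\vartheta_i\ge\lambda$ are the Ritz values from $\mathcal K_{j+1}(A,u)$. It follows that $\zeta_j\ge0$. Also $\zeta_\ell=0$.

Multiply the last identity in (2.5) by $x^*$ and use (2.6). This gives $\zeta_j=\zeta(\gamma_j)$, where
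$$\zeta(y)=d-y+d\sum_{i<\ell}\pi_i\zeta_i(y-\gamma_i)_+ .$$
On $[0,\Gamma]$ this function is convex and nonnegative, and it vanishes at $\Gamma$. So the sequence $\zeta_j$ is nonincreasing.

Now put $p=1/(1+c)$ and $\tau=(1-p)\tau_J+p\tau_R$. Then
$$\tau(y)=1+pv-y+\frac1{S_0}\sum_{i\le m}\pi_i(1-p+p\gamma_i)(y-\gamma_i)_+ .$$
For $j<m$, the slope of $\zeta-\tau$ on $(\gamma_j,\gamma_{j+1})$ is
$$\sum_{i\le j}\pi_i\Big[d\zeta_i-\frac{1-p+p\gamma_i}{S_0}\Big].$$
The brackets decrease with $i$, so once a slope is negative, all later slopes are negative. Thus $\zeta-\tau$ takes its minimum over $[0,\gamma_m]$ at an endpoint. It is nonnegative at $0$ by (3.6), and at $\gamma_m$ because $\tau(\gamma_m)=0$. Hence $\zeta\ge\tau$ on $[0,\gamma_m]$.

The vectors $w_R$ and $cw_J$ have equal norms and a real inner product. Their difference is therefore orthogonal to their sum, which is a multiple of $u+\sum_{i\le m}\pi_i\tau(\gamma_i)g_i$. Subtracting this orthogonality relation from the expansion of $x^*(w_R-cw_J)/x^*u$, we obtain
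$$\frac{x^*(w_R-cw_J)}{x^*u}=\sum_{i\le m}\pi_i\,\big(\zeta(\gamma_i)-\tau(\gamma_i)\big)\big(\tau_R(\gamma_i)-c\,\tau_J(\gamma_i)\big).$$
By (3.4), $c^2\le1+v/2\le\mu^2$, so $\tau_R\ge c\,\tau_J$ and every term is nonnegative. Since $x^*w_J>0$, we conclude that $\cos\phi_R\ge\cos\phi_J$. ∎

The hypothesis can also be read from the JD side. Let $\eta=\|r+Mt_J\|/\|r\|>0$ be the relative residual of the correction equation. From $S_2\le\Gamma^2S_0$ and $\Gamma\le\|r\|^2/\alpha$ we get
$$\xi^{-2}\le1+\frac{\|r\|^2}{\alpha^2\eta^2}.$$
Near convergence, then, MINRES reduces the residual of (1.2) well before that of (1.1), as expected in [1]. But the same inequality shows that Theorem 3.2 applies whenever $\eta\ge\sqrt2\,\|r\|/\alpha$. For a fixed relative residual, such as $\eta=0.01$, this holds as soon as $\|r\|$ is small enough.

### 3.2 Examples

**Example 1 (the constant is sharp).** Take $m=1$, $u=e_1$ and
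$$A=\begin{pmatrix}0&-\beta&0\\-\beta&1&-1\\0&-1&a\end{pmatrix},\qquad\beta>0 .$$
Then $\theta=0$, and (2.1) holds for large $a$. Independently of $a$,
$$\xi^2=\frac1{1+\beta^2},\qquad t_R=\beta e_2,\qquad t_J=\frac\beta2e_2,\qquad \theta_R=-\frac{\beta^2}{1+\beta^2},\qquad \theta_J=-\frac{3\beta^2}{4+\beta^2}.$$
Thus $\theta_J<\theta_R$ exactly when $\xi^2<2/3$.

As $a\to\infty$, the direction of $x$ tends to the lowest eigenvector of the leading $2\times2$ block. In that plane the Rayleigh quotient increases strictly with the angle to this eigenvector. So for $\xi^2<2/3$ and large $a$ we also have $\phi_J<\phi_R$.

**Example 2 (the gain is unbounded).** Take $m=1$ and $A=\operatorname{diag}(0,1,\kappa)$ with $\kappa>1$. Let $u$ be proportional to $(1,\sigma\kappa^2,\sigma)^T$. Up to terms $O(\sigma^2)$,
$$w_R=e_1+\sigma\frac{\kappa(\kappa-1)}{\kappa+1}(0,1,-1)^T,\qquad w_J=e_1+\sigma\frac{\kappa-1}2(0,\kappa,-1)^T .$$
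As $\sigma\to0$, we have $\xi\to1$ and
$$\frac{\theta_J-\lambda}{\theta_R-\lambda}\to\frac{(\kappa+1)^2}{4\kappa}.$$
MINRES stagnates on (1.1), yet for large $\kappa$ the RQI eigenvalue is about $\kappa/4$ times more accurate.

## 4 Convergence of the inexact RQI with MINRES

### 4.1 Convergence analysis

Put $d=\theta-\lambda$ and $b=\lambda_2-\theta$, so that $\alpha=b-d$. We measure the error by $\delta=\sqrt{d/b}$. Under (2.1), $\tan\angle(u,x)\le\delta<1$.

By (2.4), $1/\Gamma=-u^*B^{-1}u$. This lies between $(b-d)/(bd)$ and $1/d$, because $\sin^2\angle(u,x)\le d/(b+d)$. Hence
$$\delta^2\le\frac\Gamma\alpha\le\frac{\delta^2}{(1-\delta^2)^2}. \tag{4.1}$$

The next lemma is essentially Notay's bound [7]. We include a proof in the present notation.

**Lemma 4.1.** *Assume (2.1). Let $t\perp u$ and $\varepsilon=\|t-t_E\|_M/\|t_E\|_M<1$. Then the error $\delta'$ of $u+t$ satisfies*
$$\delta'\le\frac{\delta^2+\varepsilon}{1+\delta^2\varepsilon}\,\delta. \tag{4.2}$$

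*Proof.* For $w=(x^*w)x+e$ with $x^*w\ne0$, define $\beta(w)\geq0$ by $\beta(w)^2=e^*Be/(d|x^*w|^2)$. Then $w^*Bw=-d|x^*w|^2(1-\beta(w)^2)$. We have $\beta(u)=1$. Since $B\ge bI$ on $x^\perp$, it follows that $\beta_E:=\beta(w_E)\le d/b=\delta^2$.

Take $w=u+t$. By (2.4), $w^*Bw=-\Gamma(1-\varepsilon^2)<0$, so $\beta=\beta(w)$ is defined and less than one. Also $w^*Bw_E=w_E^*Bw_E=-\Gamma$. The Cauchy–Schwarz inequality for $B$ on $x^\perp$ gives
$$1-\varepsilon^2=\frac{(w^*Bw)(w_E^*Bw_E)}{|w^*Bw_E|^2}\le\frac{(1-\beta^2)(1-\beta_E^2)}{(1-\beta\beta_E)^2}=1-\Big(\frac{\beta-\beta_E}{1-\beta\beta_E}\Big)^2 .$$
Hence $\beta\le(\delta^2+\varepsilon)/(1+\delta^2\varepsilon)$.

Finally, $\|e\|^2\le\beta^2\delta^2|x^*w|^2$, so $\theta-\rho(w)\ge d(1-\beta^2)/(1+\beta^2\delta^2)$. This rearranges to $\delta'\le\beta\delta$. ∎

Define
$$\hat\kappa=\frac{\lambda_n-\theta}{\alpha}>1,\qquad q=\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}.$$

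**Lemma 4.2.** *Assume (2.1) and let $m\ge1$. Then $\varepsilon=\|t_R-t_E\|_M/\|t_E\|_M$ satisfies*
$$\varepsilon\le\min\Big\{\frac{\hat\kappa-1}{\hat\kappa+1},\,5q^m\Big\},\qquad \frac{\varepsilon}{1-\varepsilon^2}\le\frac{\xi}{\sqrt{1-\xi^2}}\cdot\frac{\delta}{1-\delta^2}. \tag{4.3}$$

*Proof.* We may assume $m<\ell$. Since $\gamma_0=0$, the coefficient of $\Delta_1$ in $t_R$ is one. The argument for (3.1) then gives $\|t_R-t_E\|_M\le\|s_1-t_E\|_M$. As $s_1$ is a steepest descent step, Kantorovich's inequality gives $\varepsilon\le(\hat\kappa-1)/(\hat\kappa+1)$.

For the bound $5q^m$ we may assume $q^m\le1/5$. Put
$$z=\frac{\alpha(1-q\omega)(1-q/\omega)}{(1-q)^2},\qquad f(\omega)=\frac{\omega^{m+1}-q^{m+1}}{\omega-q}.$$
Then $P(z)=f(\omega)+f(1/\omega)$ is a polynomial of degree $m$ in $z$. As $\omega$ runs over the unit circle, $z$ covers $[\alpha,\hat\kappa\alpha]$, and $|\omega-q|=(1-q)\sqrt{z/\alpha}$. Also
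$$P(0)\ge f(1/q)=q^{-m}\,\frac{1-q^{2m+2}}{1-q^2}.$$
On this interval, therefore,
$$\frac{|P(z)|}{P(0)}\le\frac{2(1+q)q^m}{1-q^{m+1}}\sqrt{\frac\alpha z}\le5q^m\sqrt{\frac\alpha z}.$$
The minimal residual property and (2.2) give
$$\|r+Mt_J\|\le5q^m\sqrt{\alpha\Gamma},\qquad \|t_J-t_E\|_M\le5q^m\sqrt\Gamma. \tag{4.4}$$
Now (3.1) yields $\varepsilon\le5q^m$.

For the last bound, (2.9) gives $\|r+Mt_R\|^2=S_2/S_1^2$. By (2.4) and (2.7), $S_2/S_1\le\Gamma(1-\varepsilon^2)$. Thus
$$\varepsilon^2\Gamma\le\frac{S_2}{\alpha S_1^2}\le\frac{\Gamma^2(1-\varepsilon^2)^2}{\alpha S_2}.$$
It remains to use (4.1) and $S_2=(1-\xi^2)/\xi^2$. ∎

**Theorem 4.3.** *If $\theta_1<(\lambda+\lambda_2)/2$, then for every choice of integers $m_k\ge1$, Algorithm 1 either stops at $(\lambda,x)$ or satisfies $\theta_k\downarrow\lambda$ and $\angle(u_k,x)\to0$. Each step satisfies (4.2) with an $\varepsilon$ bounded by (4.3). In particular, if $\xi_k$ is the inner residual norm at step $k$, then*
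$$\delta_{k+1}\le\frac{\xi_k}{\sqrt{1-\xi_k^2}}\cdot\frac{\delta_k^2}{1-\delta_k^2}+\delta_k^3. \tag{4.5}$$

*Proof.* By the two lemmas, $\delta_{k+1}<\delta_k$, so (2.1) persists until termination. The number $\hat\kappa$ increases with $\theta$, and so never exceeds its initial value. The factor in (4.2) is increasing in $\delta$ and in $\varepsilon$, and is therefore bounded by a constant below one. Inequality (4.5) follows from (4.2) and the second bound in (4.3). ∎

The misconvergence in [1] was produced by prescribing the residual direction $-x$. Theorem 4.3 shows that unpreconditioned MINRES cannot reproduce it, however early it is stopped after its second step. Unlike the quadratic bound in [1], (4.5) contains neither a positiveness constant nor the factor $(\lambda_n-\lambda)/(\lambda_2-\lambda)$.

Liu and Roosta [13] prove monotonicity properties of MINRES up to the first detection of nonpositive curvature. Those results do not apply here, since $u^*Bu=0$ and such a direction is met at the first step.

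### 4.2 Total inner iterations

The cost of inexact inverse iteration with MINRES was studied in [14]. For the smallest eigenpair, the preceding bounds give an explicit leading constant. Put $\kappa=(\lambda_n-\lambda)/(\lambda_2-\lambda)$.

**Theorem 4.4.** *Let $\theta_1<(\lambda+\lambda_2)/2$. Stop each inner solve of Algorithm 1 at the first step whose residual norm is at most a fixed $\bar\xi\in(0,1)$. If $0<\mathrm{tol}\le e^{-e}$, then an inner iterate $w$ with $\tan\angle(w,x)\le\mathrm{tol}$ appears after at most*
$$\frac{\sqrt\kappa}2\Big(\ln\frac1{\mathrm{tol}}+C\ln\ln\frac1{\mathrm{tol}}\Big)$$
*products with $A$, where $C$ depends only on $\bar\xi$ and $\delta_1$.*

*Proof.* All constants below depend only on $\bar\xi$ and $\delta_1$. By (4.2) and the second bound in (4.3), $\delta_k$ contracts by a fixed factor, and by (4.5) it converges quadratically. So at most $C_0\ln\ln(1/\mathrm{tol})$ outer steps begin with $\delta_k>\mathrm{tol}$.

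Suppose that an inner solve reaches the index $m\ge1$, and let $\delta'$ be the error of that iterate. We first show that
$$\delta\le C_1q^{m-1}. \tag{4.6}$$
This is clear if $q^{m-1}>1/10$. Otherwise apply (4.4) at the index $m-1$, where the residual norm still exceeds $\bar\xi$. At that index,
$$\frac{S_1}{S_0}=-r^*t_J=\Gamma+t_E^*M(t_J-t_E)\ge\frac\Gamma2,\qquad S_0\ge\frac1{25q^{2m-2}\alpha\Gamma}.$$
Together with (4.1), these give
$$\bar\xi^{-2}-1>S_2\ge\frac{S_1^2}{S_0}\ge\frac{\delta^2}{100\,q^{2m-2}},$$
which proves (4.6).

It follows that $\delta'\le(\delta^2+5q^m)\delta\le(C_1+5)q^{m-1}\delta$. So $\Lambda=(m-1)\ln(1/q)$ satisfies both
$$\Lambda\le\ln(C_1/\delta)\qquad\text{and}\qquad\Lambda\le\ln(\delta/\delta')+\ln(C_1+5).$$
We also have $\ln(1/q)\ge2/\sqrt{\hat\kappa}$ and $\hat\kappa\le\kappa(1+\delta^2)/(1-\delta^2)$. Hence $m-1\le\frac12\sqrt\kappa\,(1+C_2\delta^2)\Lambda$. Since $\delta^2\ln(C_1/\delta)$ is bounded and $\kappa\ge1$,
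$$m+1\le\frac{\sqrt\kappa}2\Big(\ln\frac\delta{\delta'}+C_3\Big).$$

Sum this over the outer steps, ending just before the first inner iterate with $\delta'\le\mathrm{tol}$. The logarithms telescope to at most $\ln(1/\mathrm{tol})$. At most two further products produce the required iterate. ∎

For large $\kappa$, the term $\frac12\sqrt\kappa\ln(1/\mathrm{tol})$ is also the leading term of the classical bound for the unrestarted Lanczos method [2]. The growing ill-conditioning of (1.1) and the choice of $\bar\xi$ thus affect only the lower order term of the bound.

### 4.3 The role of the assumptions

The midpoint in Theorem 4.3 cannot be raised. Let $x_2$ be a unit eigenvector for $\lambda_2$ and take $u_1=(x+x_2)/\sqrt2$. Two MINRES steps solve (1.1) exactly, and the iteration cycles.

The theorem does not extend to interior eigenvalues. For any Hermitian $A$, two MINRES steps return a multiple of $(A-\rho(r)I)u$, because $Bw\perp r$. Take $A=\operatorname{diag}(-1,0,2)$, and let $u$ be proportional to $(\sigma\cos\psi,1,\sigma\sin\psi)^T$ with $\sigma>0$ small. As $\psi$ goes from $0$ to $\pi/2$, $\rho(r)$ goes from near $-1$ to near $2$, so it vanishes for some $\psi$. For that $\psi$, all later iterates are orthogonal to $e_2$, although $u$ is arbitrarily close to $e_2$.

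Part of the analysis survives preconditioning by a positive definite $H$ tuned so that $Hu=u$, as in [5]. Preconditioned MINRES is then MINRES for $H^{-1/2}BH^{-1/2}$ with the same right-hand side $u$. The proofs of Theorem 2.1, of (3.1) and of the first bound in (4.3) use only $u^*Bu=0$ and the spectral bounds for the positive definite $M$. Hence (3.1) remains true in the $M$-norm. So does the first bound in (4.3), with $\hat\kappa$ replaced by the ratio of the extreme eigenvalues of $H^{-1}M$ on $u^\perp$. The convergence assertion of Theorem 4.3 follows whenever the preconditioners have uniformly bounded condition numbers. We make no claim for other preconditioners, or for Theorem 3.2 with preconditioning.

## References

1. Jia Z, Wang Z. A convergence analysis of the inexact Rayleigh quotient iteration and simplified Jacobi-Davidson method for the large Hermitian matrix eigenproblem. *Sci China Ser A*, **51** (2008), DOI: 10.1007/s11425-008-0050-y
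2. Parlett B N. The Symmetric Eigenvalue Problem. Philadelphia: SIAM, 1998
3. Sleijpen G L G, van der Vorst H A. A Jacobi-Davidson iteration method for linear eigenvalue problems. *SIAM J Matrix Anal Appl*, **17**: 401–425 (1996)
4. Simoncini V, Eldén L. Inexact Rayleigh quotient-type methods for eigenvalue computations. *BIT*, **42**: 159–182 (2002)
5. Freitag M A, Spence A. Rayleigh quotient iteration and simplified Jacobi-Davidson method with preconditioned iterative solves. *Linear Algebra Appl*, **428**: 2049–2060 (2008)
6. Notay Y. Combination of Jacobi-Davidson and conjugate gradients for the partial symmetric eigenproblem. *Numer Linear Algebra Appl*, **9**: 21–44 (2002)
7. Notay Y. Convergence analysis of inexact Rayleigh quotient iteration. *SIAM J Matrix Anal Appl*, **24**: 627–644 (2003)
8. Hochstenbach M E, Notay Y. Controlling inner iterations in the Jacobi-Davidson method. *SIAM J Matrix Anal Appl*, **31**: 460–477 (2009)
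9. Xue F, Elman H C. Convergence analysis of iterative solvers in inexact Rayleigh quotient iteration. *SIAM J Matrix Anal Appl*, **31**: 877–899 (2009)
10. Jia Z. On convergence of the inexact Rayleigh quotient iteration with MINRES. *J Comput Appl Math*, **236**: 4276–4295 (2012); arXiv:0906.2238
11. Hestenes M R, Stiefel E. Methods of conjugate gradients for solving linear systems. *J Res Nat Bur Standards*, **49**: 409–436 (1952)
12. Zhou L, Walker H F. Residual smoothing techniques for iterative methods. *SIAM J Sci Comput*, **15**: 297–312 (1994)
13. Liu Y, Roosta F. MINRES: from negative curvature detection to monotonicity properties. *SIAM J Optim*, **32**: 2636–2661 (2022); arXiv:2206.05732
14. Berns-Müller J, Graham I G, Spence A. Inexact inverse iteration for symmetric matrices. *Linear Algebra Appl*, **416**: 389–413 (2006)
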